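\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pE}{\widetilde{\mathsf{E}}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{claim}[lemma]{Claim}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}
\title{Learning Gaussian Mixtures at Every Overlap Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brubaker and Vempala showed that the Fisher subspace of a mixture of $k$ arbitrary Gaussians in $\R^n$ can be found without labels when the \emph{overlap} of the mixture, a number between $0$ and $1$, is inverse polynomially small in $k$. We ask how large the overlap may be, and show that any constant below one will do. If the overlap is at most $\phi_0<1$ and the mixing weights are within a constant factor of each other, then all weights, means and covariances can be learned in polynomial time. The degree of the polynomial is an absolute constant, independent of $\phi_0$. Nothing else is assumed about the covariances, and the sample may be impossible to cluster. At overlap one, known statistical query lower bounds apply. We also learn balanced mixtures whose means are dependent or equal, provided that the components differ at the largest scale that isotropic position allows. The main tool is a signed reweighting that keeps one component and cancels the others.
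\end{abstract}

\section{Introduction}
Fisher's discriminant analysis projects a mixture of $k$ classes onto the $(k-1)$-dimensional subspace where the variance within classes is the smallest fraction of the total variance. The largest value of this fraction over directions in the subspace is the \emph{overlap}. With labels, the subspace is easy to estimate whenever the overlap is bounded away from one. Without labels, the isotropic PCA of Brubaker and Vempala \cite{BV} finds it for Gaussian classes, but needs overlap about $k^{-6}$ even when the weights are equal. How much overlap can there be before labels are needed for an efficient algorithm?

Small overlap is natural in \cite{BV}, where the aim is to cut the components apart by hyperplanes. But the Fisher subspace is meaningful even when there is nothing to cut. Consider the equally weighted mixture in $\R^k$ with
\begin{equation}\label{eq:chain}
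\mu_j=e_j,\qquad \Sigma_j=\mathrm{diag}\big((1+|l-j|)^{-2}\big)_{l=1}^k .
\end{equation}
In directions orthogonal to $(1,\dots,1)$ the variance between classes is $1/k$ and the variance within classes is less than $2.3/k$, so the overlap is less than $0.7$. However, the Hellinger affinity of consecutive components is bounded below by a constant. The components form a connected chain, and every classifier errs on a constant fraction of the sample.

We show that for balanced Gaussian mixtures, labels are unnecessary at every fixed overlap below one. The reason is a simple consequence of isotropic position. The components share one unit of variance in each direction, so any one projection shows only a bounded number of them at the scale $\sqrt{k}$. Overlap below one guarantees that each component can be seen at this scale in some direction, and can be told apart from every other. We therefore treat the mixture through one-dimensional problems whose complexity does not depend on $k$.

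\subsection{Previous Work}
The closest result is that of \cite{BV}. With minimum weight $w$, it clusters in time polynomial in $n$ and $1/w$ when the overlap is $O(w^3k^{-3})$, up to a logarithmic factor. For two classes with a common covariance, projection pursuit estimates the discriminant without a smallness assumption \cite{PP,RNV}.

The method of moments learns arbitrary mixtures in polynomial time when $k$ is fixed \cite{KMV,MV,BS,BDJ}, with an exponent that grows with $k$. The recent density estimator of Chen and Kalavasis \cite{CK} takes time $n^{\mathrm{poly}(1/w)\log(1/\eps)}$, and quasi-polynomial time if the covariances are well conditioned. Faster algorithms are known for components that are nearly disjoint and share a mean or a covariance \cite{BuS,ABB}. Some growth of the exponent appears unavoidable. Statistical query algorithms need $2^{n^{\Omega(1)}}$ queries or precision $n^{-\Omega(k)}$ on ``parallel pancakes'' \cite{DKS}, and have complexity $n^{\Omega(\log k)}$ even when the weights are equal \cite{DKK}. These instances have collinear means, and hence overlap one.

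Another line of work obtains time polynomial in $k$ from nondegeneracy. Hsu and Kakade \cite{HK} assume linearly independent means and spherical components. Ge, Huang and Kakade \cite{GHK} allow general covariances, but perturb the parameters at random and need $n=\Omega(k^2)$. Overlap bounded away from one is an affine-invariant, quantitative form of independence of the means. We know of no earlier algorithm that is polynomial in $k$ for worst-case covariances at an overlap such as $0.99$.

Several of our tools have precedents. Claim~\ref{cl:indep} extends Teicher's tail argument for identifiability \cite{Tei}. Interpolating test polynomials are used for a bounded number of components in \cite{WY,NLRH}. Working with nearby one-dimensional projections, and recursing on components that appear merged, goes back to \cite{KMV,MV}. Sum-of-squares searches for separating directions appear in \cite{BuS,ABB}. We round them by reweighting, following \cite{BKS}, and use a sample point as a hint, as \cite{AGJ} do for the power method. The last stage of the algorithm is modeled on the diagonally dominant iteration of Regev and Vijayaraghavan \cite{RV}.

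\subsection{Results}
Let $\sum_{i=1}^k w_iN(\mu_i,\Sigma_i)$ be a mixture in $\R^n$, with $k\ge2$ and nonsingular total covariance. The $\Sigma_i$ may be singular. We are given $k$ and a lower bound $w$ on the weights. All definitions refer to coordinates in which the mixture is \emph{isotropic}:
\[
\sum_i w_i\mu_i=0,\qquad \sum_i w_iM_i=I,\qquad\text{where } M_i=\Sigma_i+\mu_i\mu_i^T .
\]
They are therefore affine-invariant. Norms are Euclidean for vectors and spectral for matrices.

\begin{definition}[\cite{BV}]
The \emph{overlap} of the mixture is
\[
\phi=\min_{\dim S=k-1}\ \max_{v\in S,\ \|v\|=1}\ \sum_i w_i\,v^T\Sigma_iv .
\]
We set $\phi=1$ if $k-1>n$. When $\phi<1$, the minimizing subspace is the \emph{Fisher subspace}, and it equals the span of the means.
\end{definition}

An estimate is \emph{$\eps$-accurate} if, after relabeling, $|\hat w_i-w_i|$, $\|\hat\mu_i-\mu_i\|$ and $\|\hat\Sigma_i-\Sigma_i\|$ are at most $\eps$ for every $i$. Throughout, $\eps,\delta\in(0,1/3)$, and time is counted in arithmetic operations.

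\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. For every $\phi_0<1$ and $R\ge1$ there are an algorithm and a constant $C$ such that, for every Gaussian mixture with overlap at most $\phi_0$ and weights in $[w,Rw]$, the algorithm returns an $\eps$-accurate estimate with probability $1-\delta$. Its time and sample complexity are at most
\[
C\,\big(n\log(1/\delta)\big)^{c}/\eps^{2}.
\]
\end{theorem}

Here $k$ may be as large as $n+1$. By \eqref{eq:gram} below, every unit vector of the Fisher subspace is within $\eps/\sqrt{1-\phi_0}$ of the span of the differences $\hat\mu_i-\hat\mu_j$, so the subspace is recovered too. By \cite{DKK}, no statistical query algorithm has such a guarantee for $\phi_0=1$, even with $R=1$. The theorem also fails for logconcave components. The uniform distribution on a square can be halved horizontally or vertically, giving two mixtures of overlap $1/4$ with orthogonal Fisher subspaces.

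If the exponent is allowed to vary, independence of the means can be replaced by a pairwise condition.

\begin{definition}
Put $\mu_0=0$ and $M_0=0$, and let $0<\gamma\le 1$. The mixture is \emph{$\gamma$-spread} if for all $0\le i<j\le k$,
\[
\|\mu_i-\mu_j\|\ge\gamma/\sqrt w\qquad\text{or}\qquad\|M_i-M_j\|\ge\gamma/w .
\]
\end{definition}

\begin{theorem}\label{th:spread}
For every $\gamma$ there are an algorithm and a constant $C$ such that, for every $\gamma$-spread Gaussian mixture, the algorithm returns an $\eps$-accurate estimate with probability $1-\delta$. Its time and sample complexity are at most $(nk\log(1/\delta))^{C}/\eps^2$.
\end{theorem}

For equal weights, isotropy keeps the means within $\sqrt{2k}$ of one another. Theorem~\ref{th:spread} applies once they are at any fixed fraction of this distance from one another and from the origin. It also allows $k>n+1$ and equal means. The condition forces the weights to be balanced, since $\gamma^2/w\le\|M_i\|\le1/w_i$ gives $R=\gamma^{-2}$. For fixed $k$, the instances of \cite{DKS} are $\gamma$-spread with $\gamma$ depending only on $k$. So in the statistical query model the exponent in Theorem~\ref{th:spread} must grow as $\gamma\to0$, in contrast with Theorem~\ref{th:main}.

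The results have two limitations. First, the algorithms contain finite tables of polynomials, which depend only on $(\phi_0,R)$ or on $\gamma$. The tables come from a compactness argument, and we give no explicit bound on $C$. Second, $C$ depends on $R$, whereas the algorithm of \cite{BV} is polynomial in $1/w$ in its range of overlaps.

\section{Algorithm}
The algorithm makes the mixture isotropic and shrinks it by a factor of about $\sqrt w$. It then weights each point $z$ by $\psi(v\cdot z)$, where $v$ is a direction and $\psi$ is a polynomial read from a table. The weight is chosen so that the low-order moments of the reweighted data are those of a small group of components that look alike along $v$. If these moments are Gaussian, the group is a single component. Otherwise they reveal a direction $y$ that distinguishes members of the group, and we tilt $v$ slightly toward $y$.

\begin{algorithm}
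\caption{Sift}
The constants $K$ and $\theta_0,\dots,\theta_K$ are fixed in the analysis.
\begin{enumerate}
\item (Isotropy) Put the mixture in nearly isotropic position and multiply by $\sqrt w/2$.
\item (Search) Subtract the components found so far from the fourth moment. Maximize a semidefinite relaxation of the remainder and round it to a list of directions. Run step 3 on each direction, at depth $t=0$. Repeat until $k$ distinct components have been reported.
\item (Reweighting and Recursion) Given $v$ at depth $t$, estimate the moments of $v\cdot z$ and look up weights $\psi$ in the table of resolution $\theta_t$. For each $\psi$, test whether the reweighted data have Gaussian moments. If so, report a component, together with $v$ and $\psi$. If not, find a separating direction $y$. If $t<K$, put $\sigma=\theta_t/16$ and recurse at depth $t+1$ on $(1-\sigma)v+sy$ for $s\in\{-\sigma,0,\sigma\}$.
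\item (Refinement) Repeatedly correct each component by the difference between the reweighted moments of the data and those of the current estimate of the mixture.
\end{enumerate}
\end{algorithm}

\subsection{A Chain of Components}
Project the mixture \eqref{eq:chain} onto $e_i$. Component $i$ becomes $N(1,1)$, and component $j\ne i$ becomes $N(0,(1+|i-j|)^{-2})$. No nonnegative weight keeps component $i$ intact and removes its neighbors, because they occupy the same region. A weight that changes sign can make the neighbors cancel. Imposing one cancellation condition per neighbor would need a degree that grows with $k$.

The variances, however, have a sum that is bounded independently of $k$. It is enough to make the response to each other component a small multiple of its variance. We show that one polynomial does this for the entire infinite chain. The same polynomial then works for every $k$, and since it involves only one coordinate, its degree does not enter the exponent of the running time.

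\subsection{Overview of Analysis}
Section~\ref{sec:prelim} normalizes the mixture and gives the rounding and sampling tools. Section~\ref{sec:isolate} constructs the tables. Section~\ref{sec:split} tests and splits a group. There we show that at overlap below one, five moments always distinguish a group from a single Gaussian, which is the source of the absolute exponent. Section~\ref{sec:rec} shows that steps 2 and 3 find every component to constant accuracy. Section~\ref{sec:refine} reduces the error to $\eps$ and proves the theorems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Overlap and Isotropy}
\begin{lemma}\label{lem:overlap}
Suppose the overlap is at most $\phi_0<1$ and the weights lie in $[w,Rw]$. Let $\gamma^2=(1-\phi_0)/(4R^3)$. Then each $\mu_i$ is at distance at least $\gamma/\sqrt w$ from the origin and from the affine hull of the other means. In particular, the mixture is $\gamma$-spread.
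\end{lemma}
\begin{proof}
Let $U$ have columns $\sqrt{w_j}\mu_j$. Since $\sum_jw_j\Sigma_j=I-UU^T$, the matrix $U$ has $k-1$ singular values that are at least $\sqrt{1-\phi_0}$. Its kernel is spanned by $(\sqrt{w_j})_j$. Applying $U$ to $(c_j/\sqrt{w_j})_j$ gives
\begin{equation}\label{eq:gram}
\Big\|\sum_jc_j\mu_j\Big\|^2\ge(1-\phi_0)\sum_j\frac{c_j^2}{w_j}\ge(1-\phi_0)\Big(\sum_j|c_j|\Big)^2\qquad\text{whenever }\sum_jc_j=0 .
\end{equation}
The first inequality with $c_i=1$ bounds the distance to the affine hull. For the origin, write $\mu_i=\mu_i-\sum_jw_j\mu_j$, so that $c_i=1-w_i\ge1/(R+1)$.
\end{proof}

An isotropic mixture is subgaussian with constant $O(w^{-1/2})$. The empirical mean and covariance of a polynomial sample therefore give an affine image $x'=Bx+x_0$ of the isotropic vector $x$, where, up to a rotation, $\|B-I\|$ and $\|x_0\|$ are at most a small constant times $\gamma$. Let $z=\sqrt w\,x'/2$, and let $\nu$ be the law of $z$ divided by $w$. Write
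\[
\nu=\sum_ja_jN(u_j,S_j),\qquad a_j=w_j/w,\qquad Q_j=S_j+u_ju_j^T .
\]
With exact isotropy we would have $\sum_ja_jQ_j=I/4$, and the distances in the definition of spread would become at least $\gamma/4$. The estimation error moves each $u_j$ and $Q_j$ by a small multiple of $\gamma$. After renaming $\gamma/5$ as $\gamma$, we may thus assume from now on that
\begin{gather}
1\le a_j\le R,\qquad \sum_ja_jQ_j\preceq I,\label{eq:budget}\\
\|Q_j\|\ge\gamma^2,\qquad\max\{\|u_i-u_j\|,\|Q_i-Q_j\|\}\ge\gamma\quad(i\neq j).\label{eq:sep}
\end{gather}
In the setting of Theorem~\ref{th:main}, since $B$ is nearly an isometry, we also have
\begin{equation}\label{eq:hull}
\text{each $u_i$ is at distance at least $\gamma$ from the affine hull of the other $u_j$.}
\end{equation}
We fix the constants $b=\gamma^4/24$ and $K=\lceil4/b\rceil$.

Component $j$ is encoded by the positive semidefinite matrix
\[
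\Pi_j=a_j\begin{pmatrix}1&u_j^T\\u_j&Q_j\end{pmatrix}.
\]
Let $\Omega$ be the set of tuples of positive semidefinite matrices of this form that satisfy \eqref{eq:budget}. For tuples of a given length, it is a convex set defined by linear matrix inequalities. A matrix in such a tuple has $\|u\|,\|Q\|\le1$, and any two of them satisfy
\begin{equation}\label{eq:lip}
|a-a'|,\ \|u-u'\|,\ \|Q-Q'\|\ \le\ 2\|\Pi-\Pi'\| .
\end{equation}
The \emph{error} of a tuple of estimates is $\max_j\|\hat\Pi_j-\Pi_j\|$. To \emph{project} the tuple is to replace it by a nearest tuple of $\Omega$ in this norm. Projection is a semidefinite program, and it at most doubles the error.

\subsection{Reweighted Moments}
We describe a Gaussian on the line by its mean $\ell$ and its second moment $p$. Let
\[
\Delta=\{\xi=(\ell,p):\ell^2\le p\le1\},
\]
with the maximum norm $|\cdot|$. The symbols $\ell$, $p$ and $q=p-\ell^2$ always refer to the point $\xi$ under discussion. For $G\sim N(\ell,q)$ and a polynomial $\psi$, put
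\[
h_d(\xi)=\E\,G^d,\qquad\psi^{[r]}(\xi)=\E\,\psi^{(r)}(G).
\]
Then $h_d$ is a combination of monomials $\ell^{d-2i}p^i$, so $|h_d(\xi)|\le C_d\,p^{d/2}$. Here and below, $C_d$ denotes a constant depending only on $d$.

For $\|v\|\le1$, component $j$ projects to the point
\[
\xi_j(v)=(\ell_j(v),p_j(v))=(u_j\cdot v,\ v^TQ_jv)\in\Delta .
\]
This map is $2$-Lipschitz on the unit ball, and \eqref{eq:budget} gives $\sum_ja_jp_j(v)\le1$. Under component $j$,
\begin{equation}\label{eq:stein}
\E_j\big[\psi(v\cdot z)(y\cdot z)^d\big]=\sum_{r=0}^d\binom dr\,\psi^{[r]}(\xi_j(v))\,(y^TS_jv)^r\,h_{d-r}(\xi_j(y)).
\end{equation}
This follows by comparing coefficients in the identity $\E e^{sX+tY}=e^{st\,\mathrm{Cov}(X,Y)}\,\E e^{sX}\,\E e^{tY}$ for jointly Gaussian $X$ and $Y$.

\subsection{Relaxation and Rounding}
A \emph{pseudo-expectation} of degree $2m\ge4$ is a linear functional $\pE$ on polynomials in $y\in\R^n$ of degree at most $2m$, such that $\pE1=1$, $\pE f^2\ge0$ and $\pE[(\|y\|^2-1)f]=0$ whenever these are defined. Evaluation at a unit vector is an example. Pseudo-expectations obey the Cauchy--Schwarz inequality, and optimizing over them is a semidefinite program of size $n^{O(m)}$; see \cite{BKS}.

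Call a form \emph{basic} if it is a product of factors $u\cdot y$ with $\|u\|\le1$ and $y^TBy$ with $B$ symmetric and $\|B\|\le1$. For a form $f$ of degree $d$, let $\|f\|_*$ be the infimum of $\sum|c_i|$ over expansions $f=\sum c_if_i$ into basic forms of degree $d$. This norm is submultiplicative, it bounds $|f|$ on the unit ball, and $\|h_d(\xi_j(\cdot))\|_*\le C_d$.

\begin{fact}\label{fact:pe}
If $f$ is a form of degree $d\le m$, then $\pE f^2\le\|f\|_*^2$. If $P\succeq0$ and $B$ is symmetric, then $|\pE[(y^TPy)(y^TBy)]|\le\|B\|\,\pE[y^TPy]$.
\end{fact}
\begin{proof}
Both $\|y\|^2-(u\cdot y)^2$ and $\|y\|^4-(y^TBy)^2=y^T(I-B)y\cdot y^T(I+B)y$ are sums of squares when $\|u\|,\|B\|\le1$. By telescoping, so is $\|y\|^{2d}-f^2$ for basic $f$. The first statement now follows from the triangle inequality for $(\pE f^2)^{1/2}$. For the second, $y^TPy\cdot y^T(\|B\|I\pm B)y$ is a sum of squares.
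\end{proof}

We round a pseudo-expectation using a fresh point $z$ from the mixture. The \emph{candidates} given by $z$ are the vectors of an orthonormal eigenbasis of the positive semidefinite matrix $X_z=\pE[(z\cdot y)^2yy^T]$.

\begin{lemma}[Rounding]\label{lem:round}
Let $B$ be symmetric with $\|B\|\le1$, and suppose that $|\pE[p_j(y)\,y^TBy]|\ge\kappa\,\pE p_j>0$ for some $j$. With probability at least $w\kappa^2/12$, some candidate $y$ satisfies $|y^TBy|\ge\kappa/2$.
\end{lemma}
\begin{proof}
Condition on $z$ coming from component $j$, which has probability at least $w$. Let $T=\mathrm{tr}X_z=z^T\pE[yy^T]z$. Then $\E T=\pE p_j$ and $\E\langle X_z,B\rangle=\pE[p_j(y)\,y^TBy]$. Every Gaussian variable satisfies $\E G^4\le3(\E G^2)^2$, and $T$ is a sum of squares of Gaussian variables. Minkowski's inequality therefore gives $\E T^2\le3(\E T)^2$.

Let $\pi$ be the probability that $|\langle X_z,B\rangle|>\kappa T/2$. Since $|\langle X_z,B\rangle|\le T$,
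\[
\kappa\,\E T\le\E|\langle X_z,B\rangle|\le\tfrac\kappa2\,\E T+\sqrt{3\pi}\,\E T,
\]
so $\pi\ge\kappa^2/12$. Finally, $\langle X_z,B\rangle/T$ is a weighted average of $y^TBy$ over the candidates.
\end{proof}

The algorithm does not need to know $j$ or $B$. When it rounds, it pools the candidates from $O(w^{-1}\kappa^{-2}\log(1/\delta'))$ points, and so fails with probability at most $\delta'$.

\subsection{Sample Convergence}\label{sec:sample}
Every quantity we estimate has the form $\int\psi(v\cdot z)(y_1\cdot z)\cdots(y_d\cdot z)\,d\nu$. The vectors lie in the unit ball, $d$ is bounded, and $\psi$ is $1$ or comes from a fixed finite set. Under every component, each linear form here is Gaussian with second moment at most one. Thus the natural one-sample estimate has variance $O(w^{-2})$. A median of means of $O(w^{-2}\zeta^{-2}\log(1/\delta'))$ fresh samples has error at most $\zeta$ with probability $1-\delta'$. The degrees affect only the hidden constants, and $1/w\le Rk$.

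To estimate a whole form of degree $d$ within $\tau$ in $\|\cdot\|_*$, we estimate each entry of its tensor within $\tau n^{-d}$. Semidefinite programs and eigenvectors are computed to accuracy far below the slack in our inequalities, and we omit those errors.

\section{Isolating a Group of Components}\label{sec:isolate}
A \emph{profile} is a sequence of pairs $(a_j,\xi_j)\in[1,R]\times\Delta$, $j\ge1$, with $p_1\ge p_2\ge\cdots$ and $\sum_ja_jp_j\le1$. Its moments are $T_d=\sum_ja_jh_d(\xi_j)$ for $d\ge3$. Each $v$ in the unit ball gives a profile, once the points $\xi_j(v)$ are sorted and padded with zeros. In that case $T_d=\int(v\cdot z)^d\,d\nu$.

\begin{definition}
A polynomial $\psi$ \emph{isolates} a set $A$ of indices, with order $D$, tolerance $\tau$ and radius $\rho$, if
\begin{equation}\label{eq:iso}
\big|\psi^{[r]}(\xi)-\mathbf 1[r=0,\ j\in A]\big|\le\tau p
\end{equation}
for every $j$, every $\xi=(\ell,p)\in\Delta$ with $|\xi-\xi_j|\le\rho$, and all $0\le r\le D$.
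\end{definition}

The factor $p$ on the right lets us sum the errors over any number of components.

\begin{lemma}[Tables]\label{lem:table}
Fix $R$ and $b$, an order $D$, a tolerance $\tau>0$ and a resolution $\theta>0$. There are constants $D'$, $\zeta>0$, $\rho>0$ and a finite table with the following property. Given $T_3,\dots,T_{D'}$ of any profile to within $\zeta$, the table returns polynomials $\psi_1,\dots,\psi_s$ for which there are disjoint nonempty sets $A_1,\dots,A_s$ such that:
\begin{enumerate}
\item[(a)] every $j$ with $p_j\ge b$ lies in one of the sets, and every $j$ in one of the sets has $p_j\ge b/4$;
\item[(b)] $|\xi_i-\xi_j|\le\theta$ whenever $i$ and $j$ lie in the same set;
\item[(c)] $\psi_t$ isolates $A_t$ with order $D$, tolerance $\tau$ and radius $\rho$.
\end{enumerate}
\end{lemma}

We call the sets $A_t$ \emph{groups}. By (a), there are at most $K$ groups, and each has $\sum_{j\in A_t}a_j\le K$. The proof rests on the following claim.

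\begin{claim}\label{cl:indep}
Let $Z\subset\Delta\setminus\{0\}$ be a finite or countable set with $\sum_{\xi\in Z}p<\infty$. Let $c_{\xi,r}$, for $\xi\in Z$ and $0\le r\le D$, be real numbers with $\sum_{\xi,r}p\,|c_{\xi,r}|<\infty$. If
\[
\sum_{\xi,r}c_{\xi,r}\,\psi^{[r]}(\xi)=0
\]
for every polynomial $\psi(x)$ divisible by $x^{D+4}$, then every $c_{\xi,r}$ is zero.
\end{claim}
\begin{proof}
Let $N=D+4$. The identity extends to $\psi(x)=x^Ne^{sx}$ for real $s$ by dominated convergence. Indeed, the power series of $\psi^{(r)}$ is absolutely bounded by $C|x|^4e^{(|s|+1)|x|}$, whose expectation at $\xi$ is at most $C'p^2$, where $C$ and $C'$ depend only on $s$ and $D$.

For this function, $\psi^{[r]}(\xi)=\partial_s^N(s^re^{\ell s+qs^2/2})$. Writing $c_\xi(s)=\sum_rc_{\xi,r}s^r$, we obtain
\begin{equation}\label{eq:laplace}
\sum_{\xi\in Z}P_\xi(s)\,e^{\ell s+qs^2/2}=0,\qquad P_\xi=(\partial_s+\ell+qs)^Nc_\xi .
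\end{equation}
Since $\ell+qs$ is a nonzero polynomial, a look at leading coefficients shows that $P_\xi\neq0$ whenever $c_\xi\ne0$. In $\partial_s^N(c_\xi e^{\ell s+qs^2/2})$ at least four derivatives fall on the exponential. As $|\ell|\le\sqrt p$ and $q\le p$, this gives $|P_\xi(s)|\le C_D\,p\max_r|c_{\xi,r}|(1+|s|)^{N+D}$. Hence $\sum_\xi|P_\xi(s)|$ grows at most polynomially in $s$.

Discard the points with $c_\xi=0$, and suppose that some remain. They can accumulate only at $0$. If one of them has $q>0$, let $\xi^*$ have the largest $q$ and, subject to that, the largest $\ell$. Otherwise let $\xi^*$ have the largest $|\ell|$; replacing $s$ by $-s$ if necessary, we may assume $\ell^*>0$. In both cases there is a $g>0$ such that every other point has either $q\le q^*-g$, or $q=q^*$ and $\ell\le\ell^*-g$. For large $s$, all their exponents are at least $gs$ below that of $\xi^*$. Dividing \eqref{eq:laplace} by the exponential of $\xi^*$ shows that $P_{\xi^*}(s)\to0$ as $s\to\infty$. This is impossible for a nonzero polynomial.
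\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
The profiles form a closed subset of $([1,R]\times\Delta)^{\mathbb N}$, and so a compact space in the product topology. Every profile has $p_j\le1/j$. It follows that each $T_d$ with $d\ge3$ is continuous on this space, and that the \emph{support} $\{0,\xi_1,\xi_2,\dots\}$ is continuous in the Hausdorff metric.

Fix a profile $\pi^\circ$. Let $Z$ be its set of nonzero points, and let $\eta_1,\dots,\eta_s$ be the distinct points with $p\ge b/2$. If $x^{D+4}$ divides $\psi$ and $r\le D$, then $\psi^{[r]}(\xi)=O(p^2)$. So $\psi^{[r]}(\xi)/p$ extends continuously to $\Delta$, with value $0$ at $0$. Consequently
\[
\psi\mapsto\big(\psi^{[r]}(\xi)/p\big)_{\xi\in Z,\ r\le D}
\]
maps these polynomials into the space $c_0$ of arrays tending to zero. The dual of $c_0$ is $\ell_1$, and Claim~\ref{cl:indep} says that no nonzero element of $\ell_1$ annihilates the image. By the Hahn--Banach theorem the image is dense. We may therefore choose $\psi_t$ with
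\[
\big|\psi_t^{[r]}(\xi)-\mathbf 1[r=0,\ \xi=\eta_t]\big|\le\tau p/2\qquad(\xi\in Z,\ r\le D).
\]
By uniform continuity there is a $\rho^\circ>0$ such that the inequality for each point of $Z\cup\{0\}$ persists, with $\tau$ in place of $\tau/2$, within distance $2\rho^\circ$ of that point. We also take $\rho^\circ<\min\{\theta/2,b/4\}$, and small enough that each $\eta_t$ is more than $2\rho^\circ$ from the rest of the support.

Call a profile $\pi$ \emph{near} $\pi^\circ$ if their supports are at Hausdorff distance less than $\rho^\circ$. For such a profile, the sets $A_t=\{j:|\xi_j-\eta_t|<\rho^\circ\}$ are disjoint and nonempty, and they satisfy (a), (b) and (c) with radius $\rho^\circ$.

It remains to recognize nearness from moments. Two profiles with the same moments have the same support, by Claim~\ref{cl:indep} applied to the differences of their total weights at each nonzero point. The profiles that are not near $\pi^\circ$ form a compact set. Hence there are $D^\circ$ and $\zeta^\circ>0$ such that $\pi$ is near $\pi^\circ$ whenever
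\[
e^\circ(\pi):=\max_{3\le d\le D^\circ}|T_d(\pi)-T_d(\pi^\circ)|\le3\zeta^\circ .
\]
Finitely many of the open sets $\{e^\circ<\zeta^\circ\}$ cover the space of profiles. The table lists their moments, thresholds and polynomials. Let $D'$ be the largest $D^\circ$ among them, and let $\zeta$ and $\rho$ be the smallest $\zeta^\circ$ and $\rho^\circ$. Given estimated moments, return any entry for which the estimated value of $e^\circ$ is at most $2\zeta^\circ$. Such an entry exists, and its true value of $e^\circ$ is at most $3\zeta^\circ$.
\end{proof}

\section{Finding a Separating Direction}\label{sec:split}
For a set $A$ of components let $\alpha_j=a_j/\sum_{i\in A}a_i$. The \emph{defect} of order $d\ge3$ is the form
\[
N^A_d(y)=\sum_{j\in A}\alpha_jh_d(\xi_j(y))-h_d\Big(\sum_{j\in A}\alpha_j\xi_j(y)\Big).
\]
It compares the $d$th moment of the submixture with that of the Gaussian having the same mean and covariance. It vanishes if $|A|=1$.

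\begin{definition}
Let $m\ge4$ and $\beta>0$. The mixture is \emph{$(m,\beta)$-detectable} if, for every $A$ with $|A|\ge2$ and $\sum_{j\in A}a_j\le K$, there are a unit vector $y$ and $3\le d\le m$ with $|N_d^A(y)|\ge\beta$.
\end{definition}

\begin{lemma}[Detection]\label{lem:detect}
The mixture is $(m,\beta)$-detectable for some $m$ and $\beta$ depending only on $\gamma$. If \eqref{eq:hull} holds, we may take $m=5$.
\end{lemma}

\begin{lemma}[Splitting]\label{lem:split}
There are constants $D\ge m$ and $\lambda,\tau_*\in(0,1)$, depending only on $K$, $m$ and $\beta$, for which the following holds. Suppose the mixture is $(m,\beta)$-detectable, and we are given $v$ and $\psi$ that isolate a group $A$ with order $D$ and tolerance $\tau\le\tau_*$. With probability $1-\delta'$ we can decide whether $|A|=1$, and:
\begin{enumerate}
\item[(a)] if $A=\{i\}$, estimate $\Pi_i$ to within $O(\tau)$;
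\item[(b)] otherwise, find a unit vector $y$ such that every $i\in A$ has some $j\in A$ with $|\xi_i(y)-\xi_j(y)|\ge\lambda$.
\end{enumerate}
For fixed $\psi$ and $\tau$, the cost is at most a constant times $(nk\log(1/\delta'))^{O(m)}$.
\end{lemma}

\subsection{Detection}
We first show that a direction has a large defect exactly when it separates two members of $A$.

\begin{claim}\label{cl:defect}
Let $\sum_{j\in A}a_j\le K$.
\begin{enumerate}
\item[(i)] For every $i\in A$ there are forms $f_j$ and $g_j$, of degrees $d-1$ and $d-2$ and with $\|f_j\|_*,\|g_j\|_*\le C_d$, such that
\[
N_d^A=\sum_{j\in A}\alpha_j\big[f_j\,(\ell_j-\ell_i)+g_j\,(p_j-p_i)\big].
\]
\item[(ii)] For every $\lambda'>0$ there are $D(\lambda')$ and $\beta(\lambda')>0$, depending only on $\lambda'$ and $K$, with the following property. If $\|y\|\le1$ and $|\xi_i(y)-\xi_j(y)|\ge\lambda'$ for some $i,j\in A$, then $|N_d^A(y)|\ge\beta(\lambda')$ for some $d\le D(\lambda')$.
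\end{enumerate}
\end{claim}
\begin{proof}
Telescoping each monomial gives $h_d(\xi)-h_d(\xi')=f(\xi,\xi')(\ell-\ell')+g(\xi,\xi')(p-p')$ for fixed polynomials $f$ and $g$. Apply this with $\xi'=\xi_i(y)$ to each $\xi=\xi_j(y)$ and to $\xi=\sum_j\alpha_j\xi_j(y)$. This proves (i).

For (ii), consider the mixtures on the line with at most $K$ components, weights at least $1/K$, and points in $\Delta$ of which two are at least $\lambda'$ apart. Their parameters form a compact set, on which the defects are continuous. It suffices to show that each such mixture has some nonzero defect. If not, it has all the moments of a single Gaussian. By Claim~\ref{cl:indep}, its mixing measure then agrees with a point mass on $\Delta\setminus\{0\}$. Both have total mass one, so they are equal, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
By \eqref{eq:sep}, any two components satisfy $|\xi_i(y)-\xi_j(y)|\ge\gamma$ for some unit vector $y$. Claim~\ref{cl:defect}(ii) gives the first statement.

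Now assume \eqref{eq:hull}, and fix $i\in A$. There is a unit vector $y$ along which all components other than $i$ have the same mean $\ell_0$, while component $i$ has mean $\ell_0+t$ with $t\ge\gamma$. Let $o_d$ be the $d$th moment about $\ell_0$ of the projected submixture. Only component $i$ contributes to the odd moments. With $\alpha=\alpha_i$ and $q=y^TS_iy$,
\[
o_1=\alpha t,\qquad o_3=\alpha(t^3+3tq),\qquad o_5=\alpha(t^5+10t^3q+15tq^2),
\]
and therefore
\[
5o_3^2-3o_1o_5=2\alpha^2t^6 .
\]
Let $o_d'$ be the moments about $\ell_0$ of the Gaussian with the same mean and variance. The same calculation, with weight $1$ and displacement $\alpha t$, gives $5o_3'^2-3o_1'o_5'=2\alpha^6t^6$. Both $\alpha$ and $1-\alpha$ are at least $1/K$, so the two values differ by at least $2\gamma^6/K^3$.

All these moments are bounded by an absolute constant. Each $o_d-o_d'$ with $d\le5$ is a combination of $N_3^A(y)$, $N_4^A(y)$ and $N_5^A(y)$ with bounded coefficients. One of these three defects is thus at least an absolute constant times $\gamma^6/K^3$ in absolute value.
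\end{proof}

\subsection{Splitting}
\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $W_d(y)=\int\psi(v\cdot z)(y\cdot z)^d\,d\nu$. By \eqref{eq:stein}, \eqref{eq:iso} and $\sum_ja_jp_j(v)\le1$,
\begin{equation}\label{eq:W}
\Big\|W_d-\sum_{j\in A}a_jh_d(\xi_j(\cdot))\Big\|_*\le C_d\,\tau\qquad(0\le d\le D).
\end{equation}
If $A=\{i\}$, then $W_0$, $W_1$ and $W_2$ give the blocks of $\Pi_i$ to within $O(\tau)$. This proves (a).

Put $\hat N_d=W_d/W_0-h_d(W_1/W_0,W_2/W_0)$. Since $\sum_{j\in A}a_j\ge1$ and the norm is submultiplicative, \eqref{eq:W} gives $\|\hat N_d-N_d^A\|_*\le C_d\tau$ for small $\tau$. We estimate the whole form $\hat N_d$ only for $d\le m$. For larger $d$ we only estimate its values at given points. Sampling errors are absorbed into $C_d\tau$.

\emph{The test.} Maximize $|\pE\hat N_d|$ over $3\le d\le m$ and pseudo-expectations of degree $2m$. Take $\tau_*$ small enough that $C_m\tau_*\le\beta/4$. By Fact~\ref{fact:pe}, the maximum is at most $\beta/4$ if $|A|=1$. By detectability it is at least $3\beta/4$ otherwise. This decides whether $|A|=1$, and in the second case we obtain $\pE$ and $d$ with $|\pE N_d^A|\ge\beta/2$.

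\emph{A good candidate exists.} By Claim~\ref{cl:defect}(i), Fact~\ref{fact:pe} and Cauchy--Schwarz, there are $i,j\in A$ and a constant $c_1\in(0,1]$, depending only on $m$ and $\beta$, such that
\[
\pE(\ell_j-\ell_i)^2\ge c_1\qquad\text{or}\qquad\pE(p_j-p_i)^2\ge c_1 .
\]
In the first case let $B=(u_j-u_i)(u_j-u_i)^T/4$. The quadratic form $p_i+p_j-(\ell_j-\ell_i)^2/2$ is positive semidefinite, so
\[
\pE[(p_i+p_j)\,y^TBy]\ge\pE(\ell_j-\ell_i)^4/8\ge c_1^2/8 .
\]
In the second case let $B=Q_j-Q_i$, so that $\pE[(p_j-p_i)\,y^TBy]\ge c_1$. In both cases $\|B\|\le1$, and $|\pE[p_l\,y^TBy]|\ge c_1^2/16$ for some $l\in\{i,j\}$. Moreover $0<\pE p_l\le1$, by Fact~\ref{fact:pe} and \eqref{eq:budget}. Lemma~\ref{lem:round} now yields a candidate with $|y^TBy|\ge\lambda_1:=c_1^2/32$. In both cases this candidate has $|\xi_i(y)-\xi_j(y)|\ge\lambda_1$.

\emph{Choosing a candidate.} Define $D=\max\{m,D(\lambda_1)\}$ and $\beta_1=\beta(\lambda_1)$ from Claim~\ref{cl:defect}(ii). Neither depends on $\tau$, so we may require $C_D\tau_*\le\beta_1/4$. Return the candidate $y$ that maximizes $\max_{3\le d\le D}|\hat N_d(y)|$. The good candidate scores at least $3\beta_1/4$. Hence the returned one has $|N_d^A(y)|\ge\beta_1/2$ for some $d\le D$. Evaluating Claim~\ref{cl:defect}(i) at $y$, for each $i\in A$, proves (b) with $\lambda=\min\{1/2,\ \beta_1/(4C_D)\}$.

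The semidefinite programs have size $n^{O(m)}$, and the estimates are covered by Section~\ref{sec:sample}.
\end{proof}

\section{Recursion}\label{sec:rec}
Take $m$ and $\beta$ from Lemma~\ref{lem:detect}, and $D$, $\lambda$ and $\tau_*$ from Lemma~\ref{lem:split}. Define
\[
\theta_0=b,\qquad\sigma_t=\theta_t/16,\qquad\theta_{t+1}=\lambda\sigma_t^2/4 .
\]
A run of steps 2 and 3 has a single tolerance $\tau\le\tau_*$. At depth $t$ it uses the table of order $D$, tolerance $\tau$ and resolution $\theta_t$. The \emph{radius} of the run is the smallest radius of these $K+1$ tables. In this section we assume that all estimates and roundings succeed.

Every vector passed to step 3 lies in the unit ball. Each call makes at most $3K$ recursive calls, so each recursion tree has constant size. By Lemma~\ref{lem:split}, every report comes from a group of size one and estimates that component to within $O(\tau)$. Distinct components have $\|\Pi_i-\Pi_j\|\ge\gamma/2$, by \eqref{eq:sep} and \eqref{eq:lip}. For small $\tau$ we can therefore tell whether two reports concern the same component.

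\begin{lemma}\label{lem:explore}
If $p_i(v_0)\ge2b$, then the recursion started at $v_0$ reports component $i$.
\end{lemma}
\begin{proof}
We follow one path $v_0,v_1,\dots$ in the tree, along which the set
\[
I_t=\{j\ne i:|\xi_j(v_t)-\xi_i(v_t)|\le\theta_t\}
\]
shrinks. Each $j\in I_0$ has $p_j(v_0)\ge b$, so $|I_0|\le1/b\le K$. A step from depth $t$ moves the vector by at most $2\sigma_t$, and so moves each $\xi_j$ by at most $\theta_t/4$. Since $\sum_t\theta_t\le2b$, we have $p_i(v_t)\ge b$ on every path. Thus $i$ always belongs to a group $A$, and $A\subseteq I_t\cup\{i\}$.

If $A=\{i\}$, we are done. Otherwise Lemma~\ref{lem:split} gives $y$ and $j\in I_t$ with $|\xi_i(y)-\xi_j(y)|\ge\lambda$. Consider $v(s)=(1-\sigma_t)v_t+sy$. As a function of $s$, the difference $\ell_i-\ell_j$ is linear with slope $\ell_i(y)-\ell_j(y)$. The difference $p_i-p_j$ is quadratic with leading coefficient $p_i(y)-p_j(y)$. Taking a first or second difference shows that for some $s\in\{-\sigma_t,0,\sigma_t\}$,
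\[
|\xi_i(v(s))-\xi_j(v(s))|\ge\lambda\sigma_t^2/2>\theta_{t+1}.
\]
Let $v_{t+1}=v(s)$, so that $j\notin I_{t+1}$. Every index other than $i$ outside $I_t$ stays at distance more than $\theta_t/2\ge\theta_{t+1}$ from $i$. Hence $I_{t+1}\subsetneq I_t$, and by depth $K$ the group of $i$ is a singleton.
\end{proof}

We now specify step 2. Let $J$ be the set of components reported so far. Take one report for each and project the tuple, obtaining parameters $\hat a_j$ and $\hat\xi_j(\cdot)$ with error $O(\tau)$. Step 2 maximizes $\pE H$ over pseudo-expectations of degree four, where
\[
H(y)=\int(y\cdot z)^4\,d\nu-\sum_{j\in J}\hat a_jh_4(\hat\xi_j(y)),
\]
and starts the recursion at every candidate. The subtraction only guides the search. Reports are always computed from $\nu$ itself, so their errors do not accumulate from round to round.

\begin{lemma}\label{lem:search}
Let $\tau$ be sufficiently small in terms of $\gamma$ and $R$. If $|J|<k$, then some candidate $v$ has $p_i(v)\ge2b$ for some $i\notin J$.
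\end{lemma}
\begin{proof}
We have $h_4=3p^2-2\ell^4$. The contribution of $j\in J$ to $H$ is
\[
(a_j-\hat a_j)(3p_j^2-2\ell_j^4)+\hat a_j\big[3(p_j-\hat p_j)(p_j+\hat p_j)-2(\ell_j^2-\hat\ell_j^2)(\ell_j^2+\hat\ell_j^2)\big].
\]
By \eqref{eq:lip} and Fact~\ref{fact:pe}, its pseudo-expectation is at most $O(R\tau)\,\pE(p_j+\hat p_j)$ in absolute value. Both the true and the projected tuples satisfy \eqref{eq:budget}, so these bounds sum to $O(R\tau)$. For every pseudo-expectation, therefore,
\[
\pE H=\sum_{j\notin J}a_j\,\pE(3p_j^2-2\ell_j^4)+O(R\tau).
\]
At a top eigenvector of any $Q_j$ with $j\notin J$, the sum on the right is at least $\|Q_j\|^2\ge\gamma^4$. For small $\tau$ the maximizer thus satisfies $\sum_{j\notin J}a_j\pE p_j^2\ge\gamma^4/6$. On the other hand, $0\le\pE p_j^2\le\pE p_j$ and $\sum_ja_j\pE p_j\le1$. So some $i\notin J$ has
\[
\pE p_i^2\ge(\gamma^4/6)\,\pE p_i>0 .
\]
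Lemma~\ref{lem:round} with $B=Q_i$ gives a candidate with $p_i(v)\ge\gamma^4/12=2b$.
\end{proof}

Together, the two lemmas show that after at most $k$ rounds a run has produced, for every $i$, an estimate of $\Pi_i$ with error $O(\tau)$ and a pair $(v_i,\psi_i)$ that isolates $\{i\}$.

\section{Refinement}\label{sec:refine}
Taking $\tau$ of order $\eps$ would make the tables depend on $\eps$ in an uncontrolled way. Instead we keep $\tau$ constant and remove the remaining error by iteration.

Let $\tilde z=(1,z)$. For a matrix $\Pi$ with parameters $a,u,S$, define
\[
\Lambda_i(\Pi)=a\,\E_{z\sim N(u,S)}\big[\psi_i(v_i\cdot z)\,\tilde z\tilde z^T\big].
\]
Writing $\xi$ for the projection of this Gaussian along $v_i$, with $\tilde u=(1,u)$ and $\tilde s=(0,Sv_i)$, the cases $d\le2$ of \eqref{eq:stein} give
\begin{equation}\label{eq:Lambda}
\Lambda_i(\Pi)=\psi_i^{[0]}(\xi)\,\Pi+a\,\psi_i^{[1]}(\xi)\,(\tilde u\tilde s^T+\tilde s\tilde u^T)+a\,\psi_i^{[2]}(\xi)\,\tilde s\tilde s^T .
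\end{equation}
The matrix $L_i=\sum_j\Lambda_i(\Pi_j)=\int\psi_i(v_i\cdot z)\tilde z\tilde z^Td\nu$ can be estimated from samples. Given estimates $\hat L_i$, one round of step 4 makes the simultaneous updates
\[
\hat\Pi_i\ \leftarrow\ \hat\Pi_i+\hat L_i-\sum_{j=1}^k\Lambda_i(\hat\Pi_j)\qquad(1\le i\le k)
\]
and then projects.

\begin{lemma}[Contraction]\label{lem:contract}
There is an absolute constant $c_2>0$ such that the following holds. Suppose that each $(v_i,\psi_i)$ isolates $\{i\}$ with order $4$, tolerance $\tau\le c_2/R$ and radius $\rho$, and that $\|\hat L_i-L_i\|\le\eps'$. If the current tuple lies in $\Omega$ and has error $e\le\rho/2$, then the next has error at most $e/2+2\eps'$.
\end{lemma}
\begin{proof}
Let $E_j=\hat\Pi_j-\Pi_j$ and $\Pi_j(t)=\Pi_j+tE_j$ for $0\le t\le1$. These tuples lie in $\Omega$ by convexity. Fix $i$, and let $\xi_j(t)=(\ell_j(t),p_j(t))$ be the projection of $\Pi_j(t)$ along $v_i$. Then $\sum_jp_j(t)\le1$. By \eqref{eq:lip}, $|\xi_j(t)-\xi_j(0)|\le2e\le\rho$, so \eqref{eq:iso} applies at $\xi_j(t)$. Also by \eqref{eq:lip}, the parameters $a,u,S,\ell,q$ of $\Pi_j(t)$ have derivatives $O(e)$.

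In the variables $(\ell,q)$ we have $\partial_\ell\psi^{[r]}=\psi^{[r+1]}$ and $\partial_q\psi^{[r]}=\frac12\psi^{[r+2]}$. Differentiating \eqref{eq:Lambda} in $t$ therefore gives $\psi_i^{[0]}E_j$ plus a bounded number of other terms. Each of these is some $\psi_i^{[r]}$ with $1\le r\le4$, times a matrix of norm $O(Re)$. By \eqref{eq:iso},
\[
\Big\|\frac d{dt}\Lambda_i(\Pi_j(t))-\mathbf 1[j=i]\,E_j\Big\|\le O(R\tau e)\,p_j(t).
\]
Summing over $j$ and integrating over $t$, we find for small $c_2$ that
\[
\Big\|\sum_j\Lambda_i(\hat\Pi_j)-L_i-E_i\Big\|\le O(R\tau e)\le e/4 .
\]
So the updated matrix is within $e/4+\eps'$ of $\Pi_i$. Projection at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:spread}]
In both settings step 1 gives \eqref{eq:budget} and \eqref{eq:sep} with constant $\gamma$ and $R$. By Lemma~\ref{lem:detect} the mixture is $(m,\beta)$-detectable, with $m=5$ for Theorem~\ref{th:main} and $m=m(\gamma)$ for Theorem~\ref{th:spread}.

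We run steps 2 and 3 twice. The first run has a constant tolerance $\tau_0\le c_2/R$, small enough for Section~\ref{sec:rec}. It supplies the pairs $(v_i,\psi_i)$, with a constant radius $\rho$ that we may take to be at most one. The second run has a constant tolerance $\tau_1\le\tau_0$, small enough that its estimates have error at most $\rho/4$. We match the components of the two runs by proximity and project the second tuple, whose error is then at most $\rho/2$.

Estimate each $L_i$ to within $\eps'\le\rho/8$. By Lemma~\ref{lem:contract}, the error stays at most $\rho/2$ and is at most $5\eps'$ after $O(\log(1/\eps'))$ rounds. Undoing the normalization multiplies errors by $O(1/w)$. Hence the estimate is $\eps$-accurate when $\eps'$ is a small constant times $w\eps$.

Each run has at most $k$ rounds, each round has $O(nw^{-1}\log(1/\delta'))$ candidates, and each candidate starts a tree of constant size. Each node costs a constant times $(nk\log(1/\delta'))^{O(m)}$. A union bound over all estimates and roundings lets us take $\log(1/\delta')=O(\log(nk/\delta))$. Only step 4 depends on $\eps$, and its cost is $\eps^{-2}$ times a fixed polynomial. The total is
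\[
C(\gamma,R)\,\big(nk\log(1/\delta)\big)^{O(m)}/\eps^2,
\]
where the constant in the exponent is absolute. This proves Theorem~\ref{th:spread}. Theorem~\ref{th:main} follows because there $m=5$ and $k\le n+1$.
\end{proof}

\section{Conclusion}
For balanced Gaussian mixtures, the Fisher subspace and all the parameters can be learned in polynomial time without labels at every fixed overlap below one, including overlaps at which clustering is impossible. Two questions remain. An explicit construction of the isolating polynomials would show how fast the overlap may approach one as $k$ grows. It would also be good to remove the bound on the ratio of the weights while keeping the time polynomial in $1/w$. The difficulty is that a single direction can then display a heavy component together with an unbounded number of light ones.

\end{document}
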